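# Optimal Active Hierarchical Clustering without Balance Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise similarities are often expensive and noisy, and measuring a pair again may only reproduce the same error. In this setting, Krishnamurthy et al. (2012) recover the clusters of size $\Omega(\log n)$ in a balanced hierarchy on $n$ objects from $O(n\log^2 n)$ similarities, given a reliable flat clustering routine. We reach the same resolution with $O(n\log n)$ similarities, in near-linear time, for every hierarchy of bounded branching under independent subgaussian noise. The hierarchy may be arbitrarily unbalanced, the number of parts may change from split to split, and no flat routine is assumed. With noise level $\sigma$ and similarity gap $\gamma$, the algorithm uses $O((1+\sigma^2/\gamma^2)\,n\log n)$ similarities, and we prove a matching lower bound. When $\sigma\ge\gamma$, the size of the smallest recovered cluster is also optimal up to a constant factor.

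## 1. Introduction

A hierarchical clustering describes a dataset by nested groups of similar objects. Classical methods for finding one read the whole similarity matrix. When each entry requires a network probe or a sequence alignment, this quadratic cost quickly becomes the bottleneck. An *active* algorithm chooses each entry in light of those already seen, and the basic question is how few entries suffice.

Without noise, $O(n\log n)$ similarities determine a binary hierarchy of any shape (Eriksson et al., 2011). With noise, Krishnamurthy et al. (2012) cluster a sample of $\Theta(\log n)$ objects, assign the other objects by average similarity, and recurse. Each object costs $\Theta(\log n)$ measurements per level. The method also needs balanced splits, both to keep the depth logarithmic and to ensure that the sample meets every part. Those authors ask whether balance can be avoided, and whether the number of parts has to be known.

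In this paper we remove the extra logarithm and the balance condition, and we require only an upper bound on the number of parts. The algorithm maintains a tree of small sets of objects, called landmarks, each of which lies inside or outside every large cluster. A new object is located in this tree with $O(\log n)$ measurements in total, whatever the depth. Located objects then supply finer landmarks, through computations on groups of only $O(\log n)$ objects.

## 2. Related Work

The closest results are those of Krishnamurthy et al. (2012) and Eriksson et al. (2011). Both use $O(n\log^2 n)$ similarities to reach clusters of size $\Omega(\log n)$ in balanced hierarchies, the former under additive noise and the latter under random inconsistencies. To our knowledge, these bounds have remained the best for persistent noise on pairs. Ghoshdastidar et al. (2019) use $O(n\log n)$ comparisons of noisy similarities, but for a balanced hierarchy with a constant number of levels.

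Other work attaches independent errors to triplets or quartets. Building on the insertion method of Pearl and Tarsi (1986), Emamjomeh-Zadeh and Kempe (2018) learn any binary hierarchy from $O(n\log n)$ triplet queries when repeated queries have fresh errors. Brown and Truszkowski (2013) obtain this rate for quartets with persistent errors. Arunachaleswaran et al. (2023) and Braverman et al. (2025) handle persistent triplet errors in unbalanced trees, with quadratic or cubic query bounds. Arvanitakis et al. (2026) learn a tree approximately from $O(n)$ random quartets. These guarantees do not transfer directly to our setting, where one noisy similarity affects every triplet containing that pair.

We borrow three algorithmic ideas. The backtracking search is due to Feige et al. (1994), and was applied to tree reconstruction by Brown and Truszkowski and by Emamjomeh-Zadeh and Kempe. Alternating noisy search with local repair on batches of doubling size comes from the persistent-error sorting algorithm of Geissmann et al. (2019). Generating candidate clusters from small samples and pruning them to a tree goes back to Balcan et al. (2008). Our main additions are a construction of landmarks that no large cluster cuts, and a search that tolerates arbitrary answers near its target.

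Our lower bounds use standard methods. Swapping objects between neighboring clusters appears in the nonadaptive analysis of Krishnamurthy (2016); see also Balakrishnan et al. (2011). King et al. (2003) and Bastide and Groenland (2024) prove $\Omega(n\log n)$ bounds for complete noiseless tree reconstruction.

## 3. Main Results

Let $X$ be a set of $n$ objects. Measuring a pair of distinct objects reveals the symmetric similarity $K(x,y)=\mu(x,y)+\xi(x,y)$, where $\mu$ is its mean. The noise $\xi$ is drawn once, so repeating a measurement gives nothing new. For disjoint sets $P,Q$, we write $\bar K(P,Q)$ for the average of $K$ over $P\times Q$. We identify an object with its singleton.

**Definition 1** *A **hierarchy** on $X$ is a family of nonempty subsets, called clusters, that includes $X$ and is laminar: any two members are nested or disjoint. The **children** of a cluster are the maximal clusters properly contained in it.*

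We make three assumptions on the true hierarchy $\mathcal C^\star$, with parameters $k\ge2$ and $s\le n$.

**H** Every cluster of size at least $s$ is the union of at most $k$ children.

**K1** For every cluster $C$, distinct $x,y\in C$ and $z\notin C$, we have $\mu(x,y)\ge\mu(x,z)+\gamma$, where $\gamma>0$.

**K2′** The variables $\xi(x,y)$ are independent over unordered pairs, and $\mathbb E e^{\lambda\xi(x,y)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

K1 is the gap condition of Krishnamurthy et al. (2012). It allows means that are unbounded and that vary within a block. K2′ takes the place of their concentration condition K2; we compare the two in Section 3.3. Throughout, $\rho=1+\sigma^2/\gamma^2$.

### 3.1. An Optimal Active Algorithm

**Theorem 1** *There are constants $c_k=2^{O(k)}$ and a randomized algorithm, taking $k,\rho,s$ as parameters, with the following guarantees. If H, K1 and K2′ hold and*
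$$s\ge c_k\,\rho\log n, \tag{1}$$
*then the algorithm:*

**R1** *outputs a hierarchy containing every cluster of $\mathcal C^\star$ of size at least $s$, with probability at least $1-1/n$;*

**R2** *measures at most $c_k\,\rho\,n\log n$ similarities;*

**R3** *runs in time $O(n\log^2n\log\log n)$ for fixed $k$ and $\rho$.*

For fixed $k$ and $\rho$, R2 saves a factor of $\log n$ over Theorem 1 of Krishnamurthy et al. (2012). R3 matches the running time stated for their spectral algorithm. The theorem covers hierarchies of depth $\Theta(n)$, including those in which each split removes a single object.

To describe the algorithm, let $c_0$ be a large absolute constant and set
$$\kappa=4k,\quad B=2^{2\kappa+2},\quad \beta=18k(2B+7),\quad \ell=\lceil c_0\beta\rho\log n\rceil,\quad b=18k\ell .$$
A ball of radius $2\kappa$ in a binary tree has fewer than $B$ nodes. We choose $c_k$ large enough that (1) gives $s\ge36\ell$; in particular $B,\beta\le n$. "With high probability" (whp) means with failure probability at most $n^{-10}$.

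Fix a *scale* $M\in[s,n]$, and call a cluster *heavy* if its size is at least $M$. The *residual* of a heavy cluster $A$ is the set of objects whose smallest heavy cluster is $A$. By H, it is the union of the non-heavy children of $A$, so it has at most $kM$ objects.

**Definition 2** *A **landmark** is a set of $\ell$ objects in one residual. Equivalently, it is an $\ell$-set that every heavy cluster contains or avoids. A **landmark tree** is a rooted full binary tree whose leaves are disjoint landmarks, such that:*

- *each residual contains at most $3k$ leaves;*
- *for each heavy cluster $C$ containing a leaf, some node $v(C)$ has exactly the leaves contained in $C$ in its subtree.*

*It is a **frame** if every heavy cluster contains a leaf.*

The algorithm does not know which nodes have the form $v(C)$. Write $u\preceq v$ if $u$ is in the subtree of $v$, and $u\prec v$ if also $u\ne v$. Each node $v$ stores one leaf $W_v$ of its subtree.

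Call a pair of disjoint nonempty sets $(P,Q)$ *regular* if, over $P\times Q$, the average of $\xi$ has absolute value at most $\gamma/4$ and the average of $\xi^2$ is at most $4\sigma^2$. The lemmas of this section are proved in the appendix.

**Lemma 1** *A fixed pair $(P,Q)$ is irregular with probability at most $3e^{-|P||Q|/(32\rho)}$. Whp, all pairs of disjoint $\ell$-sets are regular.*

**Lemma 2 (LOCATE)** *Let $T$ be a landmark tree, and let $P$ be an object or a landmark disjoint from its leaves. Condition on the noise, and suppose that all pairs among $P$ and the leaves are regular. With $O(B^3\rho\log n)$ measurements and time, one can find a node $v$ that whp satisfies the following, for every heavy $C$ containing a leaf:*
$$P\subseteq C\ \Rightarrow\ v\preceq v(C),\qquad\qquad v\prec v(C)\ \Rightarrow\ P\subseteq C. \tag{2}$$

We *insert* a landmark $P$ by giving it and the returned node $v$ a new common parent. By (2), the leaves in each heavy cluster still form the leaf set of a node. Repeated insertion therefore builds a landmark tree on any family of disjoint landmarks with at most $3k$ per residual.

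Our second subroutine acts on a small set $G$ partitioned into parts $G^0,G^1,G^2$. A cluster is *visible* in $G$ if it has at least $\ell$ objects in each part.

**Lemma 3 (LOCAL)** *Let $G$ be a fixed partitioned set with $|G|\le\beta\ell$. Using only similarities within $G$, one can compute a laminar family of subsets of $G^2$, each of size at least $\ell$, that whp includes $C\cap G^2$ for every visible cluster $C$. For fixed $k$ and $\rho$, this takes time $O(\log^3n\log\log n)$.*

Algorithm 1 uses these subroutines and a fresh batch of objects to turn a frame into a frame at a finer scale. A *sink component* is a strongly connected component with no outgoing arc.

> **Algorithm 1** REFINE$(T,\ Z=Z^0\cup Z^1\cup Z^2)$
>
> 1. Run LOCATE on each $z\in Z$. Let the *bucket* $Y_v$ hold the objects sent to $v$. Sort $Y_v$ by decreasing $\bar K(W_v,z)$, and concatenate the buckets in post-order of $T$.
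> 2. Cut each bucket into *chunks* of $b$ consecutive objects, the last possibly shorter. The *group* $G$ of a chunk $Q\subseteq Y_v$ consists of $Q$ together with:
>    - (a) from each part $Z^i$, the $b$ nearest objects before $Q$ and the $b$ nearest after $Q$ in the concatenated order;
>    - (b) the first $b$ and last $b$ objects of $Y_u$, for each node $u$ within distance $2\kappa$ of $v$.
>
>    Where fewer than $b$ objects are available, take them all. Put $G^i=G\cap Z^i$.
> 3. For each chunk $Q$, run LOCAL on its group. Draw arcs from each $z\in Q\cap Z^2$ to all members of the smallest returned set containing $z$.
> 4. Choose $\ell$ objects from each sink component of this digraph on $Z^2$. Return the tree built on these sets by repeated insertion.

Every group has at most $(2B+7)b=\beta\ell$ objects.

The full algorithm is as follows. Let $\tau$ be the least integer with $2^\tau s\ge n$. Put $M_0=n$ and $M_t=2^{\tau-t}s$ for $1\le t\le\tau$. Then $M_\tau=s$, $M_t/2\le M_{t+1}\le M_t$, and $\sum_t1/M_t\le2/s$.

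> **Algorithm 2** LANDMARKCLUSTER$(X,k,\rho,s)$
>
> 1. Independently assign each object to at most one set $Z^i_{c,t}$, where $c\in\{1,2,3\}$, $0\le t\le\tau$ and $i\in\{0,1,2\}$. Each set $Z^i_{c,t}$ is chosen with probability $2\ell/M_t$. Call $c$ the *color* of the object, and let $Z_{c,t}=\bigcup_iZ^i_{c,t}$.
> 2. For each color $c$, start from a single leaf consisting of $\ell$ objects of $Z^2_{c,0}$. Apply REFINE with $Z_{c,1},\dots,Z_{c,\tau}$ in turn, obtaining $T_c$.
> 3. LOCATE each leaf $W$ of each $T_c$ in the other two trees. For each returned node $v$, draw an arc from $W$ to $W_v$. From each sink component, choose a *triple* with one leaf of each color. Build a tree on the color-1 members by insertion, and attach their two partners to the same leaves. Each node $v$ now stores a triple $W_v^1,W_v^2,W_v^3$.
> 4. LOCATE each $x\in X$ in this tree, using the landmarks of a color that $x$ does not have. Mergesort each bucket $Y_v$, comparing $x$ and $y$ by decreasing $\bar K(W^c_v,\cdot)$ for a color $c$ that neither has.
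> 5. Output, in the form of a tree, the nonempty sets
> $$\Big(\bigcup_{u\prec v}Y_u\Big)\cup(\text{a prefix of }Y_v). \tag{3}$$

The probabilities in step 1 sum to at most $36\ell/s\le1$. The algorithm aborts if an instruction cannot be carried out or if it would exceed the resource bounds established below.

We use two elementary facts.

**F1** If every comparison between a member of $C$ and a nonmember favors the member, mergesort puts the members of $C$ first, regardless of the other comparisons. Indeed, each merge preserves this property.

**F2** A vertex set with no outgoing arc contains every strongly connected component that it meets. If nonempty, it contains a sink component.

**Proof for R1:** The argument has four phases: sampling, ordering, refinement and assembly.

*Sampling.* There are fewer than $2n$ clusters. By Chernoff bounds, the following hold whp for all colors and levels.

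**S1** Each cluster that is heavy at scale $M_t$ has at least $\ell$ objects in each $Z^i_{c,t}$.

**S2** Each residual at scale $M_t$ has at most $3k\ell$ objects in $Z^2_{c,t}$ and, if $t<\tau$, at most $b$ objects in $Z_{c,t+1}$.

The corresponding expectations are at least $2\ell$, at most $2k\ell$ and at most $12k\ell$, so each bound fails with probability at most $e^{-\ell/4}$.

The leaves of color $c$ at level $t$ depend only on the algorithm's coins and on the noise within $Z_{c,0}\cup\dots\cup Z_{c,t}$. By Lemma 1, whp each of them forms a regular pair with every object outside that union. Whp all pairs of disjoint $\ell$-sets are regular too. These events supply the regularity needed in every call to LOCATE and in every sort of a bucket.

*Ordering.* Fix a color, and suppose that $T$ is a frame at scale $M_t$. This holds for $t=0$, when only $X$ is heavy. Consider REFINE on $Z=Z_{c,t+1}$, and let $C$ be heavy at scale $M_t$.

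By (2), every object of $C\cap Z$ is sent into the subtree of $v(C)$, and every object sent strictly below $v(C)$ belongs to $C$. Since $W_{v(C)}\subseteq C$, K1 and regularity put the members of $C$ first in $Y_{v(C)}$. Hence $C\cap Z$ has the form (3) with $v=v(C)$. In particular, it is an interval of the concatenated order.

The appendix deduces the following deterministic statement from these facts.

**Lemma 4** *Assume S1, S2 and the conclusions of the ordering phase. For each $z\in Z$, the smallest cluster containing $z$ that is heavy at scale $M_{t+1}$ is visible in the group of the chunk containing $z$.*

*Refinement.* The groups are formed without measuring any pair inside $Z$. They are therefore independent of the noise inside $Z$, and Lemma 3 applies to each of them.

By Lemmas 3 and 4, the arcs from $z\in Z^2$ stay within its smallest heavy cluster at scale $M_{t+1}$. Thus no arc leaves $C\cap Z^2$, for any $C$ that is heavy at this scale. By F2 and S1, each such $C$ contains a sink component, and contains or avoids every sink component. Each sink component has at least $\ell$ objects, because it includes a set returned by LOCAL.

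The sets chosen in step 4 are therefore disjoint landmarks at scale $M_{t+1}$. There is at least one in each heavy cluster, and by S2 there are at most $3k$ in each residual. Insertion produces a frame. By induction, $T_1,T_2,T_3$ are frames at scale $s$.

*Assembly.* By (2), the head of each arc in step 3 of Algorithm 2 lies in every heavy cluster that contains its tail. Every vertex has arcs to both other colors, so every sink component includes all three colors. By F2, each heavy cluster contains a triple, and the three members of a triple belong to the same heavy clusters. The tree of step 3 is thus a frame in each of the three colors, with the same nodes $v(C)$.

Step 4 only uses landmarks whose color differs from that of the objects being located or compared. So (2) holds for all $x\in X$, and in $Y_{v(C)}$ every comparison between a member of $C$ and a nonmember favors the member. By F1, each cluster of size at least $s$ has the form (3). The sets (3) are laminar and include $X$.

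There are $O(n)$ calls to LOCATE and LOCAL. A union bound over the sampling and regularity events and the first unsuccessful call gives failure probability at most $1/n$. ∎

**Proof for R2 and R3:** The batches are disjoint, so there are at most $n/\ell$ landmarks and $O(n/\ell)$ chunks over the whole run. The calls to LOCATE use $O(B^3\rho n\log n)$ measurements. The averages for sorting buckets use $O(n\ell)$. Measuring every pair in every group uses $O((n/\ell)(\beta\ell)^2)$. The total is $2^{O(k)}\rho n\log n$.

For fixed $k$ and $\rho$, the $O(n/\log n)$ calls to LOCAL take time $O(n\log^2n\log\log n)$. All other work, including finding strongly connected components among $O(n\log n)$ arcs, takes time $O(n\log n)$. ∎

### 3.2. Matching Lower Bounds

Theorem 1 is tight even for perfectly balanced binary hierarchies. Let $n$ and $s$ be powers of two with $4\le s\le n/2$. A *standard instance* halves $X$ repeatedly until the clusters have size $s/2$. Its noise is independent $\mathcal N(0,\sigma^2)$, and $\mu(x,y)=\gamma d(x,y)$, where $d(x,y)$ is the depth of the smallest cluster containing $x$ and $y$. Such instances satisfy H, K1 and K2′ with $k=2$.

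**Theorem 2** *Suppose that a randomized adaptive algorithm makes at most $q$ measurements and, on every standard instance, outputs a hierarchy containing all clusters of size at least $s$ with probability at least $1/2$. Then*
$$\min\Big\{\frac qn,\ s\Big\}\ge\frac{\sigma^2}{16\gamma^2}\log\frac n8
\qquad\text{and}\qquad
q\ge\frac n8\log_2\frac ns-2n .$$

The proof is in Appendix E. It follows that $q=\Omega(\rho n\log n)$ whenever $\sigma\ge\gamma$ or $s\le\sqrt n$. For fixed $k$, R2 is therefore optimal at the threshold (1) for every noise level. When $\sigma\ge\gamma$, the threshold itself is optimal.

### 3.3. Scope and Practical Considerations

As in Krishnamurthy et al. (2012), recovery means that all large true clusters appear in the output. Additional sets cannot be excluded in general: means that satisfy K1 for a complete binary hierarchy also satisfy it when alternate levels are deleted. However, if a cluster splits into two children of size at least $s$, laminarity forces the output to report exactly that split.

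Our noise assumption is more specific than theirs. Their general theorem assumes concentration of sample averages together with a flat routine that succeeds with exponentially high probability. Their spectral instantiation assumes subgaussian noise that is independent within each row. We use independence across all pairs.

Our constants are large and exponential in $k$, so the improvement is asymptotic, for fixed $k$. R1 and R2 hold for all $\rho$, but we do not claim a running time polynomial in $\rho$. We report no experiments.

## 4. Discussion

For bounded branching, recovering all large clusters takes $\Theta(\rho n\log n)$ similarities, and unbalanced hierarchies are no harder than balanced ones. In particular, a constant amount of persistent noise costs only a constant factor in measurements.

Three questions remain. Can the dependence on $k$ be made polynomial? Can LOCAL be implemented in time polynomial in $\rho$ without losing the optimal resolution? Finally, can the same guarantees be obtained without knowing upper bounds on $k$ and $\rho$?

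## Appendix

### A. Regularity and Votes

**Proof of Lemma 1.** We may assume $\sigma>0$. Put $m=|P||Q|$. The condition on the average of $\xi$ fails with probability at most $2e^{-m\gamma^2/(32\sigma^2)}$. For an independent standard Gaussian $g$,
$$\mathbb E e^{\xi^2/(4\sigma^2)}=\mathbb E e^{g\xi/(\sqrt2\sigma)}\le\mathbb E e^{g^2/4}=\sqrt2 .$$
So the condition on $\xi^2$ fails with probability at most $(\sqrt2/e)^m\le e^{-m/2}$. This proves the first claim. The second follows from the union bound $3n^{2\ell}e^{-\ell^2/(32\rho)}$. ∎

Now condition on the noise. If $(P,Q)$ is regular and $(p_i,q_i)$ are $j$ independent uniform draws from $P\times Q$, Chebyshev's inequality gives
$$\mathbb P\Big(\Big|\frac1j\sum_{i=1}^j\xi(p_i,q_i)\Big|\ge\frac\gamma2\Big)\le\frac{4\sigma^2/j}{(\gamma/4)^2}\le\frac{64\rho}{j}. \tag{4}$$

Let $r=\lceil2^{13}B\rho\rceil$. For disjoint nonempty sets $P,Q,Q'$, the procedure VOTE$(P;Q,Q')$ draws $r$ independent uniform triples $(p_i,q_i,q_i')$ from $P\times Q\times Q'$. It returns $Q$ if $\sum_i[K(p_i,q_i)-K(p_i,q_i')]>0$, and $Q'$ otherwise.

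Call an answer *wrong* if some cluster contains $P$ and the rejected set but avoids the returned set. By laminarity, at most one of the two answers is wrong. If $(P,Q)$ and $(P,Q')$ are regular, K1 and (4) give
$$\mathbb P(\text{the vote is wrong})\le\frac{128\rho}{r}\le\frac1{64B}. \tag{5}$$
This probability is over fresh coins only, so repetition helps even though the noise is persistent.

Let $L$ be the least odd integer exceeding $c_0\log n$. A *strong vote* is the majority of $L$ votes. If each vote gives a particular answer with probability at most $1/4$, the strong vote gives it with probability at most $e^{-L/8}$.

### B. Proof of Lemma 2

If $T$ has one node, return it. Otherwise, call the nodes $v(C)$ *marked*. Let $A^\star$ be the smallest heavy cluster containing both $P$ and a leaf, and put $v^\star=v(A^\star)$. For heavy $C$ containing a leaf, laminarity gives
$$v^\star\prec v(C)\ \Rightarrow\ P\subseteq C,\qquad\qquad P\subseteq C\ \Rightarrow\ v^\star\preceq v(C). \tag{6}$$

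**Claim 1.** *Every downward path of $\kappa$ nodes in a landmark tree contains a marked node.*

*Proof.* Take a downward path $v_1,\dots,v_j$ of unmarked nodes. The root is marked, so we may extend the path upward until the parent $u$ of $v_1$ is marked. Let $A$ be the smallest heavy cluster with $v(A)=u$.

The leaves under $u$ are partitioned among at most $k+3k=\kappa$ subtrees: one for each heavy child of $A$ containing a leaf, and one for each leaf in the residual of $A$. Their roots lie strictly below $u$ and are marked nodes or leaves, so none is among $v_1,\dots,v_{j-1}$. Each of these subtrees therefore lies under $v_j$ or under the sibling of some $v_i$. All $j+1$ of those locations contain leaves, so $j+1\le\kappa$. ∎

*The test.* Given a set $N$ of nodes, scan the distinct landmarks $W_u$, $u\in N$, keeping a current winner. Compare the winner with each new landmark using VOTE$(P;\cdot,\cdot)$. Let $W$ be the final winner. A node $v\in N$ *passes* if $W\preceq v$ and either $v$ is the root or VOTE$(W;P,W_{v'})$ returns $P$, where $v'$ is the sibling of $v$.

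If no vote is wrong, then:

1. If $P\subseteq C$ and $v(C)\in N$, then $W\subseteq C$, and every $v\in N$ with $v(C)\preceq v$ passes. Indeed, a landmark inside $C$ beats every landmark outside it, and $W_{v'}$ is outside $C$.
2. If $P\not\subseteq C$, then no $v\prec v(C)$ passes. Indeed, $P$ avoids $C$, while $W\preceq v$ would put both $W$ and $W_{v'}$ inside $C$.

Identify each edge with its lower endpoint. To *test the edge* $v$, take $N$ to be the ball of radius $2\kappa$ around $v$, and report "$v^\star\preceq v$" exactly when $v$ passes. This uses at most $B$ votes. Call the edge *near* if $v$ is within distance $2\kappa$ of $v^\star$. Fewer than $B$ edges are near.

**Claim 2.** *If an edge is not near and no vote is wrong, its test answers correctly.*

*Proof.* Suppose first that $v^\star\preceq v$. By Claim 1, the first $\kappa$ nodes on the path from $v$ to $v^\star$ include a marked node $v(C)$. It lies in $N$ and strictly above $v^\star$. By (6) and property 1, $v$ passes.

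Otherwise, let $u$ be the lowest common ancestor of $v$ and $v^\star$. If a marked node $v(C)$ lies strictly between $v$ and $u$, then $P\not\subseteq C$ by (6), and $v$ fails by property 2.

If there is no such node, Claim 1 puts $u$ within distance $\kappa$ of $v$. Then $v^\star$ is more than $\kappa$ steps below $u$. The $\kappa$ nodes following $u$ toward $v^\star$ include a marked node $v(C)$, which lies in $N$ and strictly above $v^\star$. By (6) and property 1, $W\subseteq C$. Hence $W\not\preceq v$, and $v$ fails. ∎

*The search.* We use the topology trees of Frederickson (1997). A binary tree with $m$ nodes has a rooted decomposition of height $O(\log m)$ into connected node sets, which we call *regions*. The root region is the whole tree, and the leaf regions are single nodes. Each non-leaf region is partitioned by its one or two children, and at most three edges leave any region. The decomposition can be maintained in $O(\log m)$ time per link or cut. Inserting a landmark takes a constant number of these operations. For large $c_0$, the height is at most $L/4$.

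Start at the root region and take $L$ steps. In each step, test the edges leaving the current region, as well as the edge between its children if it has two. If a test of a leaving edge places $v^\star$ on the side away from the region, move to the parent. Otherwise, move to the indicated or only child, or stay put at a leaf.

A step uses at most $4B$ votes. By (5), it contains a wrong vote with probability at most $1/16$, conditional on the past. By the Azuma–Hoeffding inequality, the number $E$ of such steps is at most $L/8$, except with probability $e^{-L/128}$.

Let $D$ be the number of steps that test a near edge. Every step taken at the region $\{v^\star\}$ is of this kind. By Claim 2, a step counted by neither $D$ nor $E$ reduces the distance in the decomposition to the leaf $\{v^\star\}$ by one. Any other step increases it by at most one. Consequently,
$$0\le L/4-(L-D-E)+(D+E),$$
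and so $D\ge L/4$.

Some near edge is therefore tested in at least $L/(4B)$ steps. There are at most $4L$ tests in all, so at most $16B$ edges are tested this often. Let $N$ be the union of the balls of radius $2\kappa$ around these edges. Then $v^\star\in N$ and $|N|\le16B^2$.

Finally, determine which nodes of this $N$ pass, using strong votes throughout. Whp none of these votes is wrong. The passing nodes lie on the path from $W$ to the root, and include $v^\star$ by property 1. Return the lowest one, $v$. The first implication of (2) follows from $v\preceq v^\star$ and (6), and the second from property 2. The total cost is $O(B^2Lr)=O(B^3\rho\log n)$. ∎

### C. Proof of Lemma 3

Write $C^i=C\cap G^i$. We may assume each part has at least $\ell$ objects, since otherwise no cluster is visible.

Two sets $F,F'$ *cross* if they intersect and neither contains the other. In that case put $I=F\cap F'$, and say that $F$ *beats* $F'$ if
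$$\bar K(I,F\setminus I)>\bar K(I,F'\setminus I).$$
If $F=C^i$ for a cluster $C$, if $F'\subseteq G^i$, and if both displayed pairs are regular, then $F$ beats $F'$ by K1.

Put $\varepsilon=1/(8r)$. We first construct a list $\mathcal F$ of at most $n^2$ nonempty subsets of $G^1$, using only similarities within $G^0\cup G^1$, such that whp
$$\text{every visible }C\text{ has some }F\in\mathcal F\text{ with }|F\,\triangle\, C^1|\le\varepsilon\ell. \tag{7}$$
We give two constructions. The second is used whenever its bound on the list size is at most $n^2$, and the first is used otherwise.

*An exhaustive list.* Call $F\subseteq G^1$ *stable* if $|F|\ge\ell$ and $F$ beats every other $F'\subseteq G^1$ of the same size with $|F\cap F'|\ge\ell/(2\beta)$. Let $\mathcal F$ consist of the stable sets.

For visible $C$, at most $n^{2d}$ competitors $F'$ have $|F'\setminus C^1|=d$. By Lemma 1, $C^1$ fails to be stable with probability at most
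$$\sum_{d\ge1}6n^{2d}e^{-d\ell/(64\beta\rho)}.$$
A union bound over clusters gives (7).

Two distinct stable sets of equal size cannot beat each other, so they share fewer than $\ell/(2\beta)$ objects. If there were $2\beta$ stable sets of one size, their union would have at least
$$2\beta\ell-\binom{2\beta}{2}\frac{\ell}{2\beta}>\beta\ell$$
objects, which is impossible. Hence $|\mathcal F|\le2\beta n\le n^2$.

*A fast list.* Let $j=\lceil512\beta\rho/\varepsilon\rceil$, and repeat the following $J=\lceil c_0\beta^j\log n\rceil$ times. Draw a seed of $j$ independent uniform objects from $G^0$. Sort $G^1$ by decreasing average similarity to the seed. Add to $\mathcal F$ each prefix whose length is a positive multiple of $\lfloor\varepsilon\ell/2\rfloor$; this integer is positive for large $c_0$. The list has at most $4\beta J/\varepsilon$ members, which is $O(\log n)$ for fixed $k$ and $\rho$.

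Whp $(C^0,x)$ is regular for every visible $C$ and every $x\in G^1$. Condition on such noise and fix a visible $C$. A seed lies in $C^0$ with probability at least $\beta^{-j}$, and given this event it is a uniform sample from $C^0$.

Call $x$ *bad* if its average noise to the seed has absolute value at least $\gamma/2$. By (4), the conditional expected number of bad objects is at most $64\rho\beta\ell/j\le\varepsilon\ell/8$. So with conditional probability at least $1/2$, there are at most $\varepsilon\ell/4$ of them.

In that case, let $F$ be the prefix of length $|C^1|$. By K1, among the objects that are not bad, members of $C^1$ precede nonmembers. Thus one of the equally large sets $F\setminus C^1$ and $C^1\setminus F$ is entirely bad, and $|F\triangle C^1|\le\varepsilon\ell/2$. Rounding the length down adds at most $\varepsilon\ell/2$. Each repetition therefore succeeds for $C$ with probability at least $\beta^{-j}/2$, and (7) holds whp.

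*From a list to exact candidates.* For each $F\in\mathcal F$, mergesort $G^2$ using the strong version of VOTE$(F;x,y)$, with the returned object placed first. Call the prefixes of length at least $\ell$ *candidates*.

Whp $(C^1,x)$ is regular for every visible $C$ and every $x\in G^2$. If $F$ satisfies (7) for $C$, the uniform distributions on $F$ and $C^1$ are within total variation distance $\varepsilon$. For $x\in C^2$ and $y\in G^2\setminus C$, a single vote therefore returns $y$ with probability at most $1/(64B)+r\varepsilon<1/4$. By F1, whp $C^2$ is a candidate for every visible $C$.

*Pruning.* There are at most $n^3$ candidates, and they were chosen without measuring any pair inside $G^2$. If two candidates $F,F'$ cross, then
$$|I|\,|F\setminus I|\ge|F|-1\ge\ell-1,$$
and likewise for $F'$. By Lemma 1, whp all these pairs are regular. Then each $C^2$ with $C$ visible beats every candidate that crosses it.

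Process the sorted orders one at a time, maintaining a laminar family $\mathcal L$, initially empty. Compare the candidates of the new order with all members of $\mathcal L$ that they cross. Discard every set, old or new, that fails to beat one of its opponents, and let $\mathcal L$ consist of the remaining sets. No two of these cross, and no $C^2$ with $C$ visible is ever discarded. Return the final $\mathcal L$.

*Running time.* Fix $k$ and $\rho$, and let $g=|G|=O(\log n)$. For large $n$ the fast list is used, so there are $O(\log n)$ orders. Each takes time $O(g\log g\log n)$ to compute.

Pruning takes time $O(g^2)$ per order, as follows. Let $F_a$ be the prefix of length $a$, let $F\in\mathcal L$, and put $I=F\cap F_a$. Set $K(x,x)=0$. The comparison is determined by the set sizes and by the sums of $K$ over $I\times I$, $I\times F$ and $I\times F_a$.

A given pair $(x,y)$ contributes to any one of these sums exactly when $F$ contains a particular member of $\mathcal L$ and $a$ is at least a particular index, unless it never contributes. Record its contribution at that member and index. Then accumulate upward through $\mathcal L$ and along $a$. Since $|\mathcal L|\le2g$, this gives all the sums, and similarly all the sizes $|I|$, in time $O(g^2)$. The total is $O(\log^3n\log\log n)$. ∎

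### D. Proof of Lemma 4

Let $z$ belong to the chunk $Q\subseteq Y_v$, with group $G$. Let $A$ and $A'$ be its smallest heavy clusters at scales $M_t$ and $M_{t+1}$, so that $A'\subseteq A$. By S1, $A'$ has at least $\ell$ objects in each part of $Z$. Below, "heavy", "marked" and "residual" refer to scale $M_t$.

If $A'=A$, then $A'\cap Z$ is an interval containing $z$. For each $i$, the chunk and rule (a) either include all of $A'\cap Z^i$ or include at least $b\ge\ell$ of its objects. So $A'$ is visible.

Otherwise, $A'$ lies in the child of $A$ containing $z$. That child is not heavy, so $A'$ lies in the residual of $A$. Let $R$ be the intersection of this residual with $Z$. Then $z\in R$, and $|R|\le b$ by S2. It suffices to prove $R\subseteq G$. Put $a=v(A)$.

*Case 1: some heavy child $C$ of $A$ has $v(C)=a$.* Every heavy cluster contains a leaf, so $C$ is the only heavy child. Both $A\cap Z$ and $C\cap Z$ have the form (3) at $a$. Their difference $R$ is thus an interval of length at most $b$ containing $z$. The chunk and rule (a) cover it.

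*Case 2: every heavy child $C$ of $A$ has $v(C)\prec a$.* Let $y\in R\cap Y_u$. By (2), $u\preceq a$. A marked node strictly below $a$ belongs to a heavy cluster properly contained in $A$, and such a cluster avoids $y$. By (2) again, no marked node lies strictly between $u$ and $a$. Claim 1 puts $u$ within distance $\kappa$ of $a$. The same holds for $v$, so $u$ is within distance $2\kappa$ of $v$.

If $u=a$, the members of $A$ form a prefix of $Y_u$. They all belong to $R$, because objects of heavy children are sent strictly below $a$.

If $u\prec a$, then $Y_u\subseteq A$ by (2). Any object of $Y_u\setminus R$ lies in a heavy child $C$ with $u\preceq v(C)$. Since $y\notin C$, (2) forces $u=v(C)$. There is at most one such child, and its members form a prefix of $Y_u$. Hence $R\cap Y_u$ is a suffix.

In either situation, $y$ is among the first $b$ or last $b$ objects of $Y_u$, and rule (b) includes it. ∎

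### E. Proof of Theorem 2

Fix a complete binary hierarchy on $n$ positions. A standard instance is specified by a bijection $\pi$ from positions to objects. Distinct members of equal size in a laminar family are disjoint, so an output contains at most one partition of $X$ into sets of size $s$.

*The first bound.* We may assume $\sigma>0$. Match the positions of each cluster of size $s$ with those of its sibling. This gives $n/2$ disjoint transpositions $\theta_1,\dots,\theta_{n/2}$. Since $s\ge4$, the instances $\pi\theta_i$ have distinct partitions into clusters of size $s$.

Draw $\pi$ and $i$ independently and uniformly. Let $\mathbb P$ be the joint law of $(\pi,i)$ and a run on $\pi$. Let $\mathbb P'$ be their joint law with a run on $\pi\theta_i$. Let $\mathcal E$ be the event that the output is correct for $\pi$. Then $\mathbb P(\mathcal E)\ge1/2$.

Under $\mathbb P'$, the index $i$ is uniform given $\pi\theta_i$ and the output, and at most one value of $i$ makes $\mathcal E$ hold. Hence $\mathbb P'(\mathcal E)\le2/n$. The data processing inequality gives
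$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\tfrac12\log\tfrac n2-\log2=\tfrac12\log\tfrac n8 .$$

A transposition changes any mean by at most $2\gamma$. It only affects pairs inside a cluster of size $2s$, and there are at most $ns$ such pairs in all. Each pair is affected by at most two transpositions. The first measurement of an affected pair contributes at most $2\gamma^2/\sigma^2$ to the divergence, and other measurements contribute nothing. By the chain rule,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{2\gamma^2}{\sigma^2}\cdot\frac{2\min\{q,ns\}}{n/2}.$$
The two inequalities give the first bound.

*The second bound.* By averaging, fix the coins and the noise so that the algorithm succeeds for at least half of all $\pi$. Pad each run to exactly $q$ measurements. A run is now determined by the depths $d(x,y)$ of its measured pairs. These lie in $\{0,\dots,h\}$, where $m=n/s$ and $h=\log_2(2m)$.

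For $1\le j\le h$, let $\Gamma_j$ be the graph of pairs measured so far whose depth is at least $j$. Before $(x,y)$ is measured, let $d_0$ be the largest $j$ for which $x$ and $y$ are connected in $\Gamma_j$, or $0$ if there is none. Then $d(x,y)\ge d_0$, and the measurement merges two components in each of $d(x,y)-d_0$ of the graphs.

The excesses $d(x,y)-d_0$ are therefore nonnegative integers with sum at most $nh$. Their sequence determines the run, so the number of runs is at most
$$\binom{q+nh}{q}\le4^q(4/3)^{nh}\le4^q(2m)^{n/2}.$$

Since $m\le n/4$, the number of partitions of $X$ into sets of size $s$ is
$$\frac{n!}{(s!)^m\,m!}\ge m^{3n/4}e^{-n}.$$
They are equally likely under uniform $\pi$, and each run is correct for at most one of them. Thus $4^q(2m)^{n/2}\ge\frac12m^{3n/4}e^{-n}$. Taking logarithms gives $q\ge\frac n8\log_2m-2n$. ∎
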